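# A QP-free feasible method for nonsmooth problems: superlinear convergence under MFCQ, quadratic growth and parabolic semismoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a QP-free method for inequality constrained problems with semismooth data and a known strictly feasible point. It uses only function values and one subgradient of each function per point, and its only subproblems are linear systems. The iterates are strictly feasible, and every accumulation point is a Fritz John point. Suppose an accumulation point satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ), quadratic growth, and a condition that we call parabolic semismoothness. Then the whole sequence converges Q-superlinearly at a bounded cost per iteration, and accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ evaluations, in exact arithmetic and with problem-dependent constants. The third condition is automatic for functions with Hölder continuous Hessians, and for finite maxima, norms and largest eigenvalues formed from them. No strict complementarity or linear independence is needed. All three conditions hold at every local minimizer of a generically perturbed, locally Lipschitz semialgebraic problem.

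**Keywords:** Constrained optimization; QP-free algorithm; Nonsmooth optimization; Quadratic growth; Global convergence; Superlinear convergence

## 1. Introduction

This paper concerns the problem (NLP)

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{1}$$

in which $f,g_j:\mathbb R^n\to\mathbb R$ are locally Lipschitz and need not be differentiable. We write $g_0=f$. The feasible set is $\Omega$, the strictly feasible set is $D=\{x: g_j(x)<0,\ j\in I\}$, and $I(x)=\{j\in I:g_j(x)=0\}$. The Clarke subdifferential is denoted by $\partial$.

A point $\bar x\in\Omega$ is a *Fritz John point* if

$$0\in\sum_{j\in\{0\}\cup I(\bar x)}\lambda_j\,\partial g_j(\bar x)\tag{2}$$

for some $\lambda_j\ge0$ with sum one. It is a *KKT point* if this is possible with $\lambda_0>0$. The data are known only through an *oracle*: one call at $x\in\mathbb R^n$ returns $g_j(x)$ and some $\xi_j(x)\in\partial g_j(x)$ for $j=0,\dots,m$.

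Feasible QP-free methods, such as those of Panier, Tits and Herskovits [2] and Qi and Qi [3], replace quadratic subproblems by linear systems. Wang and Pu [1] proposed a filter method of this type for smooth problems. Their Theorem 4.1 asserts that limit points are KKT points. Their Theorem 5.1 asserts superlinear convergence under linear independence, strict complementarity, second-order sufficiency and two hypotheses on the Hessian approximations. They name the removal of strict complementarity as future work. Linear independence is still assumed in the recent QP-free method of Tang et al. [4] on manifolds.

For differentiable problems these hypotheses have been weakened considerably. Facchinei and Lazzari [5] gave local feasible QP-free methods for functions with semismooth gradients. Izmailov and Solodov [6] gave a local Newton-type method that needs second-order sufficiency but no constraint qualification. Anitescu [7] obtained superlinear convergence under MFCQ and quadratic growth, using Hessians and quadratically constrained subproblems.

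Much less is known for nonsmooth functions whose structure is hidden behind an oracle, even without constraints. The VU-algorithm of Mifflin and Sagastizábal [8] treats convex functions and solves quadratic programs, and its superlinear rate counts serious steps only. The fast rates in [9,10] that count all evaluations concern finite maxima and use second or higher derivatives. The superlinear subgradient method of Charisopoulos and Davis [11] requires sharp growth and the optimal value. For generic semialgebraic functions, the best local bound known to us is the $O(\log^3(1/\varepsilon))$ oracle calls of Davis and Jiang [12].

We construct a new algorithm and prove the following for semismooth data and a starting point in $D$.

1. All iterates lie in $D$, the objective never increases, and every accumulation point is a Fritz John point. It is a KKT point under MFCQ (Theorem 4.1).
2. If an accumulation point satisfies MFCQ, quadratic growth and parabolic semismoothness (B1–B3 below), the sequence converges to it Q-superlinearly. Accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ oracle calls, with every call counted (Theorem 5.1).
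3. For smooth, minimax, second-order cone and semidefinite problems built from maps with Hölder continuous Hessians, MFCQ and quadratic growth suffice. The algorithm is not told the structure (Corollary 6.1).
4. The hypotheses hold at all local minimizers of generically perturbed, locally Lipschitz semialgebraic problems (Proposition 6.2).

Thus the conclusion of [1, Theorem 5.1] is obtained without differentiability, linear independence, strict complementarity or hypotheses on matrices. In the smooth case we need slightly more than continuous Hessians; Hölder continuity is enough. Our bound is asymptotic, assumes exact arithmetic and, unlike that of [12], depends on $n$. As in [1], trial points may be infeasible.

Several ingredients come from earlier work. The splitting into subspaces $U$ and $V$ is from [13]. Jacobson and Oksman [14] used Euler's identity to obtain linear equations for the minimizer of a smooth function, and [11] uses subgradient linearizations as equations. Our safeguard follows [15–17], its optional extra points follow [19], and the feasibility step is the perceptron iteration [18]. The new part is the use of an Euler identity with different weights on $U$ and $V$. From it, a bounded number of subgradients yields a uniformly nonsingular linear system for the solution, with no active manifold required.

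## 2. Preliminaries

This section fixes the notions of regularity and the quantities computed from the oracle. Norms are Euclidean.

### 2.1. Some definitions

We use the following facts from [20] about a locally Lipschitz function $h$.

- The map $\partial h$ is locally bounded and upper semicontinuous, with nonempty compact convex values.
- $h(x)-h(y)=\xi^T(x-y)$ for a subgradient $\xi$ at some point of $[x,y]$.
- $\partial h(x)$ is the convex hull of the limits of gradients at points tending to $x$, and any null set of points may be omitted.

**Definition 2.1.** A locally Lipschitz function $h$ is *semismooth* if it is directionally differentiable and, for each $y$,

$$h(x)-h(y)-\xi^T(x-y)=o(\|x-y\|)\quad\text{as }x\to y,\ \xi\in\partial h(x).\tag{3}$$

Continuously differentiable functions, convex functions and their compositions are semismooth. So are locally Lipschitz semialgebraic functions [21]. For semismooth $h$, the function $h'(y;\cdot)$ is Lipschitz and $h(y+d)=h(y)+h'(y;d)+o(\|d\|)$.

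**Definition 2.2.** MFCQ holds at $\bar x\in\Omega$ if some unit vector $\bar p$ satisfies $\xi^T\bar p<0$ for all $\xi\in\partial g_j(\bar x)$, $j\in I(\bar x)$.

In that case there is $\kappa>0$ such that, for $x$ near $\bar x$, $j\in I(\bar x)$ and small $t\ge0$,

$$\xi^T\bar p\le-\kappa\quad(\xi\in\partial g_j(x)),\qquad g_j(x+t\bar p)\le g_j(x)-\kappa t.\tag{4}$$

Given a point $x^*$ and a subspace $U$, let $V=U^\perp$, with orthogonal projectors $P_U,P_V$. Put

$$u(x)=P_U(x-x^*),\qquad v(x)=P_V(x-x^*),$$
$$\omega(x)=\|u(x)\|+\|v(x)\|^{1/2},\qquad E(x)=u(x)+2v(x).$$

Note that $\|x-x^*\|\le\omega(x)$ when $\omega(x)\le1$.

**Definition 2.3.** A locally Lipschitz function $h$ is *parabolically semismooth* at $x^*$ relative to $U$ if there are $C>0$ and $\theta\in(0,1]$ such that, for all $x$ near $x^*$ and $\xi\in\partial h(x)$,

$$\|P_U\xi\|\le C\omega(x),\qquad \big|2(h(x)-h(x^*))-\xi^TE(x)\big|\le C\omega(x)^{2+\theta}.\tag{5}$$

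The second inequality is an approximate Euler identity for a function that is multiplied by $t^2$ under the scaling $(u,v)\mapsto(tu,t^2v)$.

### 2.2. The notion of cut

For a parameter $\nu>0$, define

$$F(x)=f(x)+\nu\sum_{j\in I}\max\{g_j(x),0\},\qquad \xi(x)=\xi_0(x)+\nu\sum_{j\in I:\,g_j(x)>0}\xi_j(x).$$

The *cut of $y$ at $x$* is the pair

$$(\ell,\xi)=\big(F(y)+\xi(y)^T(x-y),\ \xi(y)\big).$$

It costs one oracle call at $y$.

## 3. Description of algorithm

The method keeps a feasible iterate $x^k$, an estimate $z^k$ of the solution, and a guess $r_k$ for the error of $z^k$. The parameters are also guessed, and are changed when a test fails. A safeguard runs alongside in rounds $s=1,2,\dots$, with centres $c^s$, and receives one oracle call per iteration.

**Algorithm 3.1**

*Step 0. Initialization.* Choose $x^0\in D$ and any sequence $\{d^i\}$ in the unit ball; $d^i\equiv0$ is allowed. Fix a list in which every vector $(r,\nu,K,N)$ with integers $1/r,\nu,K,N\ge2$ occurs infinitely often. Take its first entry as $(r_0,\nu,K,N)$. Set $z^0=c^1=x^0$, $k=0$, $s=1$.

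*Step 1. Local steps.* Set $x'=x^k$, $z=z^k$, $t=r_k$, $\sigma_k=r_k^{3/2}$. While $t>r_k^3$, replace $z$ by the output of Algorithm 3.2 at $(z,t)$, and then replace $t$ by $t^{1+1/N}$. If a singular system occurs, or if finally $\|z-z^k\|>2r_k$, declare failure and go to Step 4.

*Step 2. Feasibility.* Set $q=0$ and repeat the following at most $N$ times.

- Put $\hat x=z+\sigma_kq/\|q\|$, using the first coordinate vector in place of $q/\|q\|$ when $q=0$.
- If $\hat x\in D$, go to Step 3. Otherwise choose $j\in I$ with $g_j(\hat x)\ge0$ and replace $q$ by $q-\xi_j(\hat x)$.

If no point of $D$ is found, declare failure and go to Step 4.

*Step 3. Acceptance test.* Set $x'=\hat x$ if

$$f(\hat x)<f(x^k)\quad\text{and}\quad f(\hat x)\le f(c^s)-\|\hat x-c^s\|^3.\tag{6}$$

*Step 4. Safeguard.* Advance round $s$ of Algorithm 3.5 by one oracle call. If the round ends, with output $w^s$, then:

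- replace $x'$ by $w^s$ if $f(w^s)\le f(x')-1/s$;
- set $c^{s+1}=x'$ and increase $s$ by one.

In every case set $x^{k+1}=x'$.

*Step 5. Update.* If there was no failure and $\|x^{k+1}-z\|\le\sigma_k^{1/3}$, set $z^{k+1}=z$ and $r_{k+1}=r_k^3$. Otherwise *restart*: set $z^{k+1}=x^{k+1}$ and take the next entry of the list as $(r_{k+1},\nu,K,N)$. Increase $k$ by one and go to Step 1.

The local step corrects first the $U$-component of the error and then the $V$-component. Neither subspace is known to it.

**Algorithm 3.2** (local step at $(z,t)$)

*Step 1.* Put $\tau=t^{1-1/N}$. Let $B=(b_1,\dots,b_l)$ be the matrix returned by Algorithm 3.3 at $(z,t)$. Set $\gamma_1=\dots=\gamma_l=0$.

*Step 2.* For $i=l+1,\dots,n$, choose a unit vector $e$ orthogonal to $b_1,\dots,b_{i-1}$. Let $(\ell^\pm,\xi^\pm)$ be the outputs of Algorithm 3.4 at $(z\pm\tau e,\tau)$, and set

$$b_i=\frac{\xi^+-\xi^-}{\tau},\qquad \gamma_i=\frac{2(\ell^+-\ell^-)}{\tau}-(\xi^++\xi^-)^Te.$$

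*Step 3.* Solve the linear system $b_i^T\Delta=\gamma_i$, $i=1,\dots,n$. Put $z'=z-\Delta$.

*Step 4.* Let $(B',\beta')$ be the output of Algorithm 3.3 at $(z',\tau)$. Return
$$z^+=z'-B'(B'^TB')^{-1}\beta'.$$

**Algorithm 3.3** (subgradient jumps at $(x,\tau)$)

*Step 1.* For $i=1,\dots,n$, choose a unit vector $e$ orthogonal to $b_1,\dots,b_{i-1}$, and compute the cuts $(\ell^\pm,\xi^\pm)$ of $x\pm K\tau^2e$ at $x$.

- If $(\xi^+-\xi^-)^Te\ge1/K$, set $b_i=\xi^+-\xi^-$ and $\beta_i=\ell^+-\ell^-$, and *keep* $i$.
- Otherwise set $b_i=e$ and *discard* $i$.

*Step 2.* Return the matrix $B$ of kept columns $b_i$ and the vector $\beta$ of the corresponding $\beta_i$.

Each kept column has distance at least $1/K$ from the span of the earlier columns, so $B^TB$ is invertible. If $B$ is empty, products involving it are zero.

**Algorithm 3.4** (aggregate cut at $(x,\tau)$)

*Step 1.* Put $y_0=x$ and $y_{i+1}=y_i-(\tau^2/N)\xi(y_i)$ for $0\le i<N^2$. Let $(\bar\ell,\bar\xi)$ be the mean of the cuts of $y_0,\dots,y_{N^2-1}$ at $x$.

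*Step 2.* Let $(B,\beta)$ be the output of Algorithm 3.3 at $(x,\tau)$. Solve $B^TB\lambda=B^T\bar\xi$ and return
$$(\hat\ell,\hat\xi)=(\bar\ell-\beta^T\lambda,\ \bar\xi-B\lambda).$$

For the safeguard, put $H(x)=\max\{f(x)-f(c),g_1(x),\dots,g_m(x)\}$ with $c=c^s$. Let $\zeta(x)$ be the oracle subgradient of a function attaining this maximum.

**Algorithm 3.5** (round $s$)

*Step 1.* For each $\delta=2^{-1},\dots,2^{-s}$, start from $p=\zeta(c)$ and proceed as follows.

1.1. If $\|p\|\le\delta$, pass to the next $\delta$. Otherwise put $e=-p/\|p\|$ and $\psi(t)=H(c+te)+t\|p\|/2$.

1.2. If $\psi(\delta)\le0$, record $c+\delta e$ and pass to the next $\delta$.

1.3. Bisect $[0,\delta]$, always retaining a half $[t',t'']$ with $\psi(t'')>\psi(t')$, until a midpoint $t$ satisfies $\zeta(c+te)^Te\ge-\frac34\|p\|$. Replace $p$ by the shortest vector of the segment $[p,\zeta(c+te)]$, which has a closed formula. Go to 1.1.

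*Step 2.* Record also $c$ and $c+d^1,\dots,c+d^s$. Among the recorded points $w\in D$ with $f(w)\le f(c)-\|w-c\|^3$, return one of least objective value as $w^s$.

Since $(1+1/N)^{2N}\ge4$, an iteration of Algorithm 3.1 makes at most $2N$ local steps. It therefore uses $O(Nn(n+N^2))$ oracle calls and $O(Nn)$ linear systems of order at most $n$, besides orthogonalizations.

## 4. Global convergence of algorithm

**Assumptions**

A1: The functions $f,g_1,\dots,g_m$ are semismooth on $\mathbb R^n$.

A2: A point $x^0\in D$ is given.

By construction $x^k\in D$ for all $k$, and $f(x^{k+1})<f(x^k)$ whenever $x^{k+1}\ne x^k$.

**Lemma 4.1.** *Every round of Algorithm 3.5 is finite.*

**Proof.** Since $\psi(0)=H(c)=0$, the bisection starts with $\psi(\delta)>\psi(0)$ and can always be continued. Suppose it never stops, and let its intervals $[t_i',t_i'']$ shrink to $\bar t$.

A function that attains the maximum in $H$ near $c+\bar te$ also attains it at $c+\bar te$. Hence (3) gives

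$$\psi(t)-\psi(\bar t)=(t-\bar t)\big(\zeta(c+te)^Te+\|p\|/2+o(1)\big)\quad\text{as }t\to\bar t.$$

At rejected midpoints the last factor is at most $-\|p\|/4+o(1)$. For large $i$, each endpoint is either $\bar t$ or a rejected midpoint. Thus $\psi(t_i'')\le\psi(\bar t)\le\psi(t_i')$, a contradiction.

Let $L$ bound $\|\zeta\|$ on the unit ball about $c$. The vector found in 1.3 satisfies $\zeta^Tp\le\frac34\|p\|^2$. With $\alpha=\|p\|^2/(16L^2)\le1$ we get

$$\|p+\alpha(\zeta-p)\|^2\le\|p\|^2-\frac\alpha2\|p\|^2+4\alpha^2L^2\le\|p\|^2-\frac{\delta^4}{64L^2}.$$

So $p$ is updated finitely often for each $\delta$. □

**Lemma 4.2.** *If $\bar x$ is an accumulation point of $\{x^k\}$, then it is an accumulation point of $\{c^s\}$. Moreover,*

$$f(x^k)\downarrow f(\bar x),\qquad \|x^{k+1}-x^k\|\to0,\qquad f(c^s)-f(w^s)\to0.$$

**Proof.** The first limit follows from monotonicity. By Lemma 4.1, $s\to\infty$. If iteration $k$ belongs to round $s$, then both $x=x^k$ and $x=x^{k+1}$ satisfy

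$$\|x-c^s\|^3\le f(c^s)-f(x)\le f(c^s)-f(\bar x)\to0.$$

This proves the second limit and the claim about $\{c^s\}$. Step 4 gives $f(c^{s+1})-1/s\le f(w^s)\le f(c^s)$, which proves the third limit. □

**Theorem 4.1.** *Under A1 and A2, every accumulation point $\bar x$ of $\{x^k\}$ is a Fritz John point. It is a KKT point if MFCQ holds there. If $\{d^i\}$ is dense in the unit ball, then also*

$$f(x)\ge f(\bar x)-\|x-\bar x\|^3\quad\text{for all }x\in D\text{ near }\bar x.\tag{7}$$

**Proof.** Let $Z$ be the convex hull of the sets $\partial g_j(\bar x)$, $j\in\{0\}\cup I(\bar x)$. Suppose $\operatorname{dist}(0,Z)=3\delta_0>0$. Choose $\delta=2^{-i}\le\delta_0$, $i\ge1$, so small that, whenever $\|c-\bar x\|\le\delta$ and $\|x-c\|\le\delta$, no constraint outside $I(\bar x)$ attains the maximum $H(x)$ and $\operatorname{dist}(\zeta(x),Z)\le\delta_0$.

Consider a round $s\ge i$ with $\|c^s-\bar x\|\le\delta$. For this $\delta$, every $p$ is a convex combination of such vectors $\zeta(x)$, so $\|p\|\ge2\delta_0>\delta$. The round therefore records a point $w$ with $\|w-c^s\|=\delta$ and $H(w)\le-\delta^2/2\le-\delta^3$. Hence $f(c^s)-f(w^s)\ge\delta^2/2$ for infinitely many $s$, contrary to Lemma 4.2. This proves (2). Under MFCQ, the inner product of (2) with $\bar p$ excludes $\lambda_0=0$.

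If $\{d^i\}$ is dense and (7) fails, some $i$ satisfies $\bar x+d^i\in D$ and $f(\bar x+d^i)<f(\bar x)-\|d^i\|^3$. For large $s$ with $c^s$ near $\bar x$, the point $c^s+d^i$ is then eligible in Step 2 of Algorithm 3.5 and lowers $f$ by a fixed amount. This again contradicts Lemma 4.2. □

Theorem 4.1 of [1] lists no constraint qualification, but one is needed for the KKT conclusion. The problem of minimizing $x_1$ subject to $0\le x_2\le x_1^3$ and $x_1\le1$ has a compact feasible set and strictly feasible points, but no KKT point.

## 5. Superlinear convergence of algorithm

Let A1 and A2 hold, let $x^*$ be an accumulation point of $\{x^k\}$, and put $f^*=f(x^*)$. The critical cone is

$$\mathcal C=\{d:\ g_j'(x^*;d)\le0\ \text{for all }j\in\{0\}\cup I(x^*)\}.$$

**Assumptions**

B1: MFCQ holds at $x^*$.

B2: There is $\mu_0>0$ with $f(x)\ge f^*+\mu_0\|x-x^*\|^2$ for all $x\in\Omega$ near $x^*$.

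B3: The set $U=\mathcal C\cap(-\mathcal C)$ is a subspace. The functions $f$ and $g_j$, $j\in I(x^*)$, are parabolically semismooth at $x^*$ relative to $U$.

We use a common exponent $\theta$ in (5), and a common Lipschitz constant $L$ for the data near $x^*$. The parameters will be fixed in the order $\nu,K,N$. Constants in $O(\cdot)$ may depend on the fixed parameters, but not on the points or on $t,\tau$.

**Lemma 5.1.** *There are an integer $\nu\ge2$ and constants $C\ge1$, $\mu>0$ such that, near $x^*$, the function $F$ is $C$-Lipschitz, $\|\xi(x)\|\le C$, and:*

1. $\|P_U\xi(x)\|\le C\omega(x)$ *and* $|2(F(x)-f^*)-\xi(x)^TE(x)|\le C\omega(x)^{2+\theta}$;
2. $|F(x)-F(x^*+v(x))|\le C\omega(x)\|u(x)\|$;
3. $F(x)-f^*\ge\mu\|x-x^*\|^2$;
4. $F(x^*+v)+F(x^*-v)-2f^*\ge\mu\|v\|$ *for small* $v\in V$.

**Proof.** Choose $\nu$ with $(\nu-1)\kappa\ge L+1$. Near $x^*$ only constraints in $I(x^*)$ can be positive, so item 1 follows by adding the inequalities (5). For item 2, apply the mean value theorem and (5) to $f$ and each active $g_j$ on the segment $[x^*+v(x),x]$, along which $\omega\le\omega(x)$.

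Put $G=\sum_{j\in I}\max\{g_j,0\}$. By (4), the point $y=x+G(x)\bar p/\kappa$ is feasible. Therefore, near $x^*$,

$$F(x)-G(x)\ge f(y)+\|x-y\|\ge f^*+\mu_0\|y-x^*\|^2+\|x-y\|\ge f^*+\frac{\mu_0}2\|x-x^*\|^2.$$

This proves item 3. It also gives $F'(x^*;d)\ge G'(x^*;d)\ge0$ for all $d$.

If $F'(x^*;d)=0$, then $G'(x^*;d)=0$ and $f'(x^*;d)=0$, so $d\in\mathcal C$. Consequently $F'(x^*;v)+F'(x^*;-v)>0$ on the unit sphere of $V$. Compactness gives item 4. □

**Lemma 5.2.** *Fix $A\ge1$. Let $\tau$ be small, $\omega(x)\le2\tau$ and $\|y-x\|\le A\tau^2$. Then the cut $(\ell,\xi)$ of $y$ at $x$ satisfies*

$$2(\ell-f^*)=\xi^TE(x)+O(\tau^{2+\theta}),\tag{8}$$

$$\|P_U\xi\|\le4C\sqrt A\,\tau,\qquad|\ell-f^*|\le9C\sqrt A\,\tau^2.\tag{9}$$

**Proof.** We have $\omega(y)\le2\tau+A\tau^2+\sqrt A\,\tau\le4\sqrt A\,\tau$, which gives the first bound in (9). Since $E(y)+2(x-y)=E(x)+P_U(x-y)$, Lemma 5.1(1) gives

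$$2(\ell-f^*)=\xi^TE(x)+(P_U\xi)^T(x-y)+O(\tau^{2+\theta}).$$

The middle term on the right is $O(\tau^3)$, so (8) holds. Finally, $\|u(x)\|\le2\tau$ and $\|v(x)\|\le4\tau^2$ give $|\xi^TE(x)|\le16C\sqrt A\,\tau^2$. Together with (8), this proves the second bound in (9). □

Now fix an integer $K\ge2$ such that

$$\frac{\mu}{\sqrt{2n}}\ge\frac{50C}{\sqrt K}+\frac1K.\tag{10}$$

**Lemma 5.3.** *Let $\tau$ be small and $\omega(x)\le2\tau$. Let $(B,\beta)$ be the output of Algorithm 3.3 at $(x,\tau)$, and put $Q=B(B^TB)^{-1}B^T$. Then $B$ and $(B^TB)^{-1}$ are uniformly bounded, and*

$$Q=P_V+O(\tau),\qquad\beta=O(\tau^2),\qquad2\beta=B^TE(x)+O(\tau^{2+\theta}).\tag{11}$$

*The constants do not depend on $N$.*

**Proof.** The columns of $B$ have norm at most $2C$, and Gram–Schmidt orthogonalization gives $\det(B^TB)\ge K^{-2n}$. This proves the boundedness. Applying Lemma 5.2 with $A=K$ to each pair of cuts and subtracting gives the last two estimates in (11). It also gives $P_UB=O(\tau)$, and hence $P_UQ=O(\tau)$. In particular, the range of $B$ meets $U$ only at zero, so $B$ has at most $\dim V$ columns.

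We next count the discarded indices. By the definition of a cut,

$$K\tau^2(\xi^+-\xi^-)^Te=F(x+K\tau^2e)+F(x-K\tau^2e)-\ell^+-\ell^-.$$

At the two query points, $\omega\le4\sqrt K\tau$ and $\|u\|\le3\tau$. Lemma 5.1(2) and $\|v(x)\|\le4\tau^2$ therefore give

$$|F(x\pm K\tau^2e)-F(x^*\pm K\tau^2P_Ve)|\le16C\sqrt K\tau^2.$$

Using (9) and Lemma 5.1(4), we obtain

$$(\xi^+-\xi^-)^Te\ge\mu\|P_Ve\|-50C/\sqrt K.$$

By (10), each discarded vector satisfies $\|P_Ue\|^2\ge1-1/(2n)$. The discarded vectors are orthonormal, so the sum of their values $\|P_Ue\|^2$ is at most $\dim U$. Their number is thus at most $\dim U+\frac12$, and hence at most $\dim U$.

It follows that $B$ has exactly $\dim V$ columns. Since $Q$ and $P_V$ are orthogonal projectors of equal rank, $\|Q-P_V\|=\|P_UQ\|=O(\tau)$. □

The next lemma is where quadratic growth takes the place of the usual nondegeneracy assumptions.

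**Lemma 5.4.** *Fix a sufficiently large $N$. Let $\tau$ be small, $\omega(x)\le2\tau$ and $\|x-x^*\|\ge\tau/2$. Then the output of Algorithm 3.4 at $(x,\tau)$ satisfies*

$$\hat\xi=O(\tau),\qquad2(\hat\ell-f^*)=\hat\xi^T(x-x^*)+O(\tau^{2+\theta}),\qquad\hat\ell-f^*\ge\frac{\mu\tau^2}{10}.\tag{12}$$

**Proof.** All $y_i$ lie within $CN\tau^2$ of $x$, so Lemma 5.2 applies with $A=CN$. By (9) and (11),

$$\hat\xi=\bar\xi-Q\bar\xi=P_U\bar\xi+O(\tau)=O(\tau).$$

The vector $\lambda$ is bounded. Average (8), and subtract $\lambda^T$ times the last equation of (11). This gives

$$2(\hat\ell-f^*)=\hat\xi^TE(x)+O(\tau^{2+\theta}).$$

Since $E(x)=x-x^*+v(x)$ and $\hat\xi^Tv(x)=O(\tau^3)$, the second estimate follows.

For the third, put $\alpha=\tau^2/N$. Then

$$2\alpha\,\xi(y_i)^T(x-y_i)=\|y_{i+1}-x\|^2-\|y_i-x\|^2-\alpha^2\|\xi(y_i)\|^2,$$

and $y_{N^2}-x=-\alpha N^2\bar\xi$. Also $F(y_i)-f^*\ge\mu\tau^2/5$ for small $\tau$, by Lemma 5.1(3). Summing over $i$ gives

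$$\frac{\bar\ell-f^*}{\tau^2}\ge\frac\mu5+\frac N2\|\bar\xi\|^2-\frac{C^2}{2N}.$$

By Lemma 5.3, $|\beta^T\lambda|\le C_1\tau^2\|\bar\xi\|$ with $C_1$ independent of $N$. Hence

$$\frac{\hat\ell-f^*}{\tau^2}\ge\frac\mu5+\frac N2\|\bar\xi\|^2-C_1\|\bar\xi\|-\frac{C^2}{2N}\ge\frac\mu5-\frac{C_1^2+C^2}{2N}.$$

It suffices to take $N\ge5(C_1^2+C^2)/\mu$. □

Fix such an integer $N$, with also $N\ge6/\theta$ and $N>(1+L^2)/\kappa^2$.

**Lemma 5.5.** *If $t$ is small and $\omega(z)\le t$, then the system in Algorithm 3.2 is nonsingular and $\omega(z^+)\le t^{1+1/N}$.*

**Proof.** Note that $t=o(\tau)$ and $t^2\le\tau^{1+\theta}\le t$. Lemma 5.3 at $(z,t)$ gives $Q=P_V+O(t)$. Therefore

$$B^T(z-x^*)=B^TQ(z-x^*)=O(t^2).\tag{13}$$

Each vector $e$ in Step 2 satisfies $Qe=0$, so $P_Ve=O(t)$. Hence

$$\omega(z\pm\tau e)\le\tau+t+O(\sqrt{t\tau})\le2\tau,\qquad\|z\pm\tau e-x^*\|\ge\tau/2.$$

Lemma 5.4 applies. It gives $b_i=O(1)$ and

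$$2(\ell^\pm-f^*)=(\xi^\pm)^T(z-x^*)\pm\tau(\xi^\pm)^Te+O(\tau^{2+\theta}).\tag{14}$$

Adding the two equations (14) and using (12), we find

$$\tau^2b_i^Te\ge\tfrac25\mu\tau^2-O(t\tau)-O(\tau^{2+\theta})\ge\tfrac15\mu\tau^2.$$

Thus each of the bounded vectors $b_1,\dots,b_n$ has distance at least $\min\{1/K,\mu/5\}$ from the span of its predecessors. The matrix in Step 3 therefore has a uniformly bounded inverse.

Subtracting the two equations (14) gives

$$b_i^T(z-x^*)=\gamma_i+O(\tau^{1+\theta})$$

for $i>l$. By (13), this also holds for $i\le l$. Consequently $z'-x^*=O(\tau^{1+\theta})$ and $\Delta=O(t)$.

Since $Q\Delta=0$, we have $P_V\Delta=O(t^2)$, and so $v(z')=O(t^2)$. Hence $\omega(z')=O(t)$, which is at most $2\tau$ for small $t$. Now apply Lemma 5.3 at $(z',\tau)$, with projector $Q'$. Since $E(z')=O(\tau^{1+\theta})$,

$$B'(B'^TB')^{-1}\beta'=\tfrac12Q'E(z')+O(\tau^{2+\theta})=v(z')+O(\tau^{2+\theta}).$$

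Therefore $z^+-x^*=u(z')+O(\tau^{2+\theta})$, and $\omega(z^+)=O(\tau^{1+\theta/2})$. The claim follows because $N\ge6/\theta$ implies

$$(1-1/N)(1+\theta/2)\ge1+3/(2N).\qquad\square$$

**Lemma 5.6.** *If $\sigma=\sigma_k$ is small and $\|z-x^*\|\le\sigma^2$, then Step 2 of Algorithm 3.1 succeeds with the chosen $N$.*

**Proof.** Suppose all $N$ trials fail. Each chosen index $j$ belongs to $I(x^*)$. Write $\hat x=z+\sigma e$ and $\xi=\xi_j(\hat x)$. By (3),

$$0\le g_j(\hat x)-g_j(x^*)=\sigma\xi^Te+o(\sigma).$$

Since $q=\|q\|e$ and $\|q\|\le NL$, we have $\xi^Tq\ge-\frac12$ for small $\sigma$. Each update therefore increases $\|q\|^2$ by at most $1+L^2$. By (4), it increases $\bar p^Tq$ by at least $\kappa$. After $N$ updates, $\kappa^2N^2\le N(1+L^2)$, contrary to the choice of $N$. □

The following lemma holds whichever parameters the algorithm is currently using.

**Lemma 5.7.** *We have $x^k\to x^*$. There are $k_0$ and $\bar\sigma>0$ such that, if $k\ge k_0$, $\sigma_k\le\bar\sigma$, and Step 3 is reached with $\|\hat x-x^*\|\le2\sigma_k$, then after that step*

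$$f(x')-f^*\le C_2\sigma_k,\qquad C_2=4L+64.\tag{15}$$

**Proof.** Let B2 hold on the ball of radius $R$ about $x^*$. By Lemma 4.2, for large $k$ we have $f(x^k)-f^*<\mu_0R^2/4$ and $\|x^{k+1}-x^k\|<R/2$. A late iterate in this ball is therefore within $R/2$ of $x^*$, and its successor is again in the ball. So all late iterates lie in the ball, and B2 gives $x^k\to x^*$. Hence also $c^s\to x^*$.

For small $\sigma_k$ we have $f(\hat x)-f^*\le2L\sigma_k$. This proves (15) if $\hat x$ is accepted or if $f(\hat x)\ge f(x^k)$. In the remaining case the second test in (6) fails, so

$$f(c^s)-f^*\le2L\sigma_k+32\sigma_k^3+4\|c^s-x^*\|^3.$$

For large $s$, the last term is at most $\frac12(f(c^s)-f^*)$ by B2. Since $f(x')\le f(c^s)$, (15) follows. □

**Theorem 5.1.** *Assume A1 and A2, and let an accumulation point $x^*$ of $\{x^k\}$ satisfy B1–B3. Then:*

1. *The whole sequence converges to $x^*$. There are finitely many restarts, so the numbers of oracle calls and linear systems per iteration are bounded.*
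2. *Either $x^k=x^*$ for all large $k$, or*
$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^3).$$
3. *There are constants $C',C''$, depending on the problem and the run, such that for $0<\varepsilon<1/3$ all iterates produced after $C'+C''\log\log(1/\varepsilon)$ oracle calls are within $\varepsilon$ of $x^*$.*

**Proof.** Convergence is part of Lemma 5.7. Take $\nu,K,N$ as fixed above. Choose $\bar r\le\frac12$, the reciprocal of an integer, so small that Lemma 5.5 applies for $t\le\bar r$, and that for $\sigma\le\bar r^{3/2}$ Lemmas 5.6 and 5.7 apply and

$$(C_2\sigma/\mu_0)^{1/2}+\sigma^2\le\sigma^{1/3}.\tag{16}$$

Suppose there are infinitely many restarts. Then $(\bar r,\nu,K,N)$ is selected at arbitrarily late iterations. At a sufficiently late one, $\omega(z^k)=\omega(x^k)\le\bar r=r_k$.

Consider any late iteration with these $\nu,K,N$ and with $\omega(z^k)\le r_k\le\bar r$. By Lemma 5.5, Step 1 produces $z$ with $\omega(z)\le r_k^3=\sigma_k^2$. In particular, $\|z-z^k\|\le2r_k$. By Lemma 5.6, Step 2 succeeds, and $\|\hat x-x^*\|\le2\sigma_k$. From (15), B2 and (16) we get $\|x^{k+1}-z\|\le\sigma_k^{1/3}$. So there is no restart, and $\omega(z^{k+1})\le r_{k+1}$. By induction there is never another restart, a contradiction. This proves item 1.

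The final parameters need not be those chosen above, so we now rely on the tests that the algorithm passes. After the last restart there is no failure, and

$$r_{k+1}=r_k^3,\qquad\|z^{k+1}-z^k\|\le2r_k,\qquad\|x^k-z^k\|\to0.$$

Hence $z^k\to x^*$. Since $r_k\le\frac12$,

$$\|z^{k+1}-x^*\|\le2\sum_{i>k}r_i\le3r_{k+1}=3\sigma_k^2.$$

The trial point $\hat x^k$ of iteration $k$ is at distance $\sigma_k$ from $z^{k+1}$. Thus

$$\|\hat x^k-x^*\|/\sigma_k\to1,\qquad\sigma_{k+1}=\sigma_k^3,\tag{17}$$

and (15) holds for all large $k$.

In iteration $k$ we have $s\le k+1$, so eventually $C_2\sigma_k<1/s$. Accepting $w^s$ in Step 4 would then give $f(x^{k+1})<f^*$, contrary to Lemma 4.2. Therefore $x^{k+1}\in\{x^k,\hat x^k\}$ for large $k$.

If only finitely many trial points are accepted, the sequence is eventually equal to $x^*$. Otherwise take a large $k$ with $x^k=\hat x^{k-1}$. By B2 and (17),

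$$f(x^k)-f^*\ge\mu_0\sigma_{k-1}^2/4>C_2\sigma_k.$$

So (15) forces $\hat x^k$ to be accepted. By induction $x^{k+1}=\hat x^k$ for all large $k$, and (17) proves item 2.

In both cases $\|x^{k+1}-x^*\|\le2\sigma_k$ for large $k$. The quantity $\log(1/\sigma_k)$ triples at each iteration, and the cost of an iteration is bounded. This proves item 3. □

The exponent 3 only reflects how many local steps are grouped into one iteration. Item 3 does not depend on this grouping.

## 6. Two classes of problems

### 6.1. Decomposable functions

The following is a version of a notion of Shapiro [22]. Call $h$ *decomposable* at $x^*$ if

$$h(x)=h(x^*)+\phi(\Phi(x))\quad\text{near }x^*.$$

Here $\phi$ is finite and sublinear, $\Phi(x^*)=0$, and $\Phi$ has a Lipschitz Jacobian with

$$\Phi'(x^*+d)=\Phi'(x^*)+\Psi(d)+O(\|d\|^{1+\theta})\tag{18}$$

for some positively homogeneous $\Psi$ and some $\theta\in(0,1]$. Condition (18) holds when $\Phi$ has $\theta$-Hölder second derivatives.

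Functions with Hölder continuous Hessians are decomposable, and so are Euclidean norms of such maps. Sums and finite maxima of decomposable functions are decomposable.

The largest eigenvalue $\lambda_{\max}(A(x))$ of a symmetric matrix map with Hölder continuous Hessians is decomposable as well. Indeed, let $Y$ be an orthonormal basis for the top eigenspace of $A(x^*)$, and let $\Pi(x)$ be the spectral projector for the corresponding cluster of eigenvalues of $A(x)$. The matrix $Y(x)=\Pi(x)Y(Y^T\Pi(x)Y)^{-1/2}$ depends analytically on $A(x)$. We may take $\phi=\lambda_{\max}$ and $\Phi(x)=Y(x)^TA(x)Y(x)-Y^TA(x^*)Y$.

**Proposition 6.1.** *If $f$ and the active constraints are decomposable at $x^*$, then B3 holds.*

**Proof.** The directional derivatives are sublinear, so $\mathcal C$ is a convex cone and $U$ is a subspace. Let $h$ be one of the functions, and let $\xi\in\partial h(x)$. By the chain rule, $\xi=\Phi'(x)^TW$, where $W$ lies in the compact set $\partial\phi(0)$ and $W^T\Phi(x)=\phi(\Phi(x))$.

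Put $\xi^*=\Phi'(x^*)^TW$. For $d\in U$ we have $\pm(\xi^*)^Td\le h'(x^*;\pm d)\le0$, so $P_U\xi^*=0$. Since $\xi-\xi^*=O(\|x-x^*\|)$, the first inequality of (5) holds.

Integrating (18) along $[x^*,x]$ gives

$$\begin{aligned}2(h(x)-h(x^*))&=(\xi+\xi^*)^T(x-x^*)+O(\|x-x^*\|^{2+\theta})\\&=\xi^TE(x)+(\xi^*-\xi)^Tv(x)+O(\|x-x^*\|^{2+\theta}).\end{aligned}$$

The middle term of the last line is $O(\omega(x)^3)$, which proves the second inequality. □

**Corollary 6.1.** *Assume A1 and A2. Suppose MFCQ and quadratic growth hold at an accumulation point, and that $f$ and the active constraints are decomposable there. Then all conclusions of Theorem 5.1 hold.*

The linear independence, strict complementarity and second-order conditions of [1] together imply MFCQ and quadratic growth. The corollary also covers data that are not piecewise smooth, such as $f(x)=x_3$ and $g_1(x)=(x_1^4+x_2^2)^{1/2}-x_3$ at the origin.

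### 6.2. Generic semialgebraic problems

Let $f$ and $g=(g_1,\dots,g_m)$ be locally Lipschitz and semialgebraic. For $a\in\mathbb R^n$ and $\rho\in\mathbb R^m$, consider

$$\min f(x)-a^Tx\quad\text{s.t.}\quad g(x)\le\rho.\tag{19}$$

We use the following stratification theorem [23]. A closed semialgebraic set can be partitioned into finitely many semialgebraic $C^3$ manifolds, compatibly with finitely many given semialgebraic subsets, with this property. Whenever a point $\bar y$ of a stratum $Y$ lies in the closure of another stratum $X$,

$$\operatorname{dist}(x-y,T_xX)=o(\|x-y\|),\qquad\operatorname{dist}(e,T_xX)=O(\|x-y\|)\tag{20}$$

as $x\in X$ and $y\in Y$ tend to $\bar y$, uniformly over unit vectors $e\in T_yY$. These are the conditions of Whitney and Verdier.

The arguments below for B1 and B2 follow the genericity theory of [24,25]. The additional point is B3.

**Proposition 6.2.** *For almost every $\rho$, the following holds for almost every $a$. Every feasible point of (19) that satisfies (7) for that problem, and in particular every local minimizer, satisfies B1–B3.*

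**Proof.** *Two estimates.* Stratify the graph of $(f,g)$. The projection to $\mathbb R^n$ is locally bi-Lipschitz on the graph. So the strata project onto $C^3$ manifolds $M$, on which $f$ and $g$ are $C^3$.

Let $h$ be one of the functions. Near any point of $M$, for $y\in M$, $\xi\in\partial h(x)$ and some $\theta\in(0,1]$, we claim that

$$h(x)-h(y)-\xi^T(x-y)=O(\|x-y\|^{1+\theta}),\tag{21}$$

$$P_{T_yM}\xi-\nabla_Mh(y)=O(\|x-y\|),\tag{22}$$

where $\nabla_Mh$ is the gradient of $h|_M$.

If $M$ is open, this follows from smoothness. Otherwise, first let $x$ lie in an open stratum and let $\xi=\nabla h(x)$. The tangent space to the graph at $x$ is the graph of a bounded Jacobian. Thus (20) gives (22), and gives (21) with remainder $o(\|x-y\|)$. The open strata have full measure, so limits and convex combinations extend both estimates to all $x$ and $\xi$.

Now take the supremum of the absolute remainder in (21) divided by $\|x-y\|$, over $y$ in a small closed ball of $M$, $0<\|x-y\|\le t$ and $\xi\in\partial h(x)$. By compactness it tends to zero with $t$. It is a semialgebraic function of $t$, so it is $O(t^\theta)$ for some $\theta>0$. This proves the claim.

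*MFCQ.* By the semialgebraic Sard theorem, for almost every $\rho$, the vector $\rho_J$ is a regular value of $g_J|_M$ for every $M$ and every nonempty $J\subset I$. The tangential gradients of the active constraints are then linearly independent at each feasible point. Choose a tangent vector having inner product $-1$ with each of them. By (22) with $x=y$, it verifies MFCQ.

Fix such a $\rho$ and absorb it into $g$. Stratify again, compatibly with the sets $\{g_j=0\}$ and $\{g_j<0\}$. Now $\Omega$ is a union of strata, and the active set is constant on each.

*Choice of $a$.* For $x\in M\subset\Omega$, put

$$Z(x)=\{d:g_j'(x;d)\le0,\ j\in I(x)\},\qquad S(x)=\{a:f'(x;d)\ge a^Td\ \text{ for all }d\in Z(x)\}.$$

Since $T_xM\subset Z(x)$, the set $S(x)$ lies in the affine space $\nabla_Mf(x)+(T_xM)^\perp$.

Consider the pairs $(x,a)$ for which $a$ belongs to $S(x)$ but not to its interior in this affine space. They form a semialgebraic set whose fibres over $M$ have dimension less than $n-\dim M$. This set has dimension less than $n$, so the vectors $a$ that occur form a null set. Exclude them for every $M$. By Sard's theorem, after excluding another null set, all critical points of $f(x)-a^Tx$ on every $M$ are nondegenerate. Fix a remaining $a$ and absorb the linear term into $f$.

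*The critical cone.* Let $x^*\in M\subset\Omega$ satisfy (7). By (4), $D$ is dense in $\Omega$ near $x^*$, so (7) holds on $\Omega$ too. For $d\in Z(x^*)$ and $\epsilon>0$, the direction $d+\epsilon\bar p$ enters $D$. Hence $f'(x^*;d)\ge0$, that is, $0\in S(x^*)$. By the choice of $a$, there is $\mu_1>0$ with

$$f'(x^*;d)\ge\mu_1\operatorname{dist}(d,T_{x^*}M)\quad\text{for all }d\in Z(x^*).\tag{23}$$

It follows that $\mathcal C=U=T_{x^*}M$. The Hessian of $f|_M$ at $x^*$ is positive semidefinite by (7). Being nondegenerate, it is positive definite.

*Parabolic semismoothness.* Parametrize $M$ by $y(u)=x^*+u+\eta(u)$, where $\eta:U\to V$ is $C^3$, $\eta(0)=0$ and $\eta'(0)=0$. For $x=x^*+u+v$, put $y=y(u)$ and $d=x-y\in V$. Then $d=O(\omega(x)^2)$.

Let $h$ be $f$ or an active constraint, and put $\hat h(u)=h(y(u))$, so that $\nabla\hat h(0)=0$. By (22), for $\xi\in\partial h(x)$ and $e\in U$,

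$$\xi^T(e+\eta'(u)e)=\nabla\hat h(u)^Te+O(\|d\|\|e\|).\tag{24}$$

This gives $P_U\xi=O(\omega(x))$. Taylor's formula gives

$$2\eta(u)=\eta'(u)u+O(\|u\|^3),\qquad2(\hat h(u)-\hat h(0))=\nabla\hat h(u)^Tu+O(\|u\|^3).$$

Using (24) with $e=u$, and then (21), we obtain

$$\begin{aligned}\xi^TE(x)&=\xi^T(u+2\eta(u))+2\xi^Td\\&=2(h(y)-h(x^*))+2(h(x)-h(y))+O(\omega(x)^{2+\theta}).\end{aligned}$$

Thus B3 holds.

*Quadratic growth.* By (22), the Lipschitz function $t\mapsto h(y(tu)+d)-h(y(tu))$ has derivative $O(\|u\|\|d\|)$ almost everywhere on $[0,1]$. Hence, as $x\to x^*$,

$$h(x)-h(y)=h(x^*+d)-h(x^*)+o(\|d\|)=h'(x^*;d)+o(\|d\|).$$

If feasible points $x\notin M$ tend to $x^*$, every limit of $d/\|d\|$ therefore lies in $Z(x^*)\cap V$. By (23), $f(x)-f(y)\ge\mu_1\|d\|/2$ for all feasible $x$ near $x^*$. Together with the positive definite Hessian of $f|_M$, this proves B2. □

Combining Proposition 6.2 with Theorems 4.1 and 5.1 gives the following.

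**Corollary 6.2.** *Let $f,g$ be locally Lipschitz and semialgebraic, and take $\rho,a$ as in Proposition 6.2. Apply Algorithm 3.1 to (19) from any strictly feasible point.*

1. *If some accumulation point is a local minimizer, all conclusions of Theorem 5.1 hold.*
2. *If the initial feasible level set is bounded and $\{d^i\}$ is dense in the unit ball, the sequence converges to a strict local minimizer, and all conclusions of Theorem 5.1 hold.*

## 7. Conclusions

Under MFCQ, quadratic growth and parabolic semismoothness, a feasible method that uses only values, subgradients and linear systems reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ oracle calls. The result covers degenerate decomposable problems and generic semialgebraic problems, without knowledge of their structure.

The result is theoretical, and no numerical tests are reported. We give no bound on the work spent before the fast phase begins. That work includes the search for parameters and, in Corollary 6.2(2), a dense search. Bounding it, and analysing the method in finite precision, are left open.
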